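# How Many Honest Workers Does Shuffle-Private Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DPBFL scheme of Ma *et al.* combines shuffling with robust model aggregation. Its convergence theorem needs an honest majority, and its privacy theorem covers one ternary symbol per worker. We remove both restrictions for smooth, strongly convex losses, given bounds on the optimum and on the local gradients there. Suppose that $h$ of $n$ workers are honest and the model has dimension $d$. Our single-message scheme is $(\epsilon,\delta)$-differentially private over the whole training process, and it returns at most $\ell$ models, one of which is near the optimum, provided that

$$h\ge \frac{n}{\ell+1}+\Omega\Big(\frac nh\cdot\frac{\log(1/\delta)}{\epsilon^2}\Big),\qquad h\ge\tilde\Omega\Big(\frac{\sqrt n}{\epsilon}+\Big(\frac{nd}{\epsilon^2}\Big)^{1/3}\Big).$$

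After enough local training, the error is of the order of the data heterogeneity when $h/n$ is constant, and larger by a squared logarithm otherwise. For small $\epsilon,\delta$, at least $n/3$ Byzantine workers and $\ell=O(n/h)$, we prove corresponding lower bounds. The margin in the first condition is necessary up to a constant factor for memoryless schemes with subexponentially many rounds. If the scheme is also symmetric, $d\gtrsim\log n$ and the parameter domain is large enough, the second condition is necessary up to logarithmic factors.

**Index Terms**—Federated learning, differential privacy, shuffle model, Byzantine majority, list decoding

## 1 Introduction

In federated learning, a master server trains a model on data held by many workers. The server may try to infer a worker's data from its messages, and Byzantine workers may send arbitrary messages to spoil the model. A shuffler helps with the first problem by hiding who sent each message. It complicates the second, because honest noise and malicious messages arrive in the same anonymous pool.

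Ma *et al.* [1] address both problems with DPBFL, in which each worker replaces its sign by a random one with probability $\gamma$. Their convergence theorem [1, Theorem 5] requires the Byzantine fraction $b$ to be less than $1-\frac1{2-\gamma}$. With $h=(1-b)n$ honest workers, this reads

$$2h-n>\gamma h. \tag{1}$$

Protecting one symbol takes $\gamma h\approx42\log(2/\delta)/\epsilon^2$ [1, Theorem 1]. Protecting $d$ coordinates over $T$ rounds by advanced composition multiplies this margin by at least $dT$. The learning error in [1] also has a term proportional to $d\log(1/\delta)/\epsilon^2$.

This paper asks what should replace (1). Without an honest majority no single output can be reliable, so we let the server output $\ell\ge1$ models. The case $\ell=1$ is the setting of [1]. Our contributions are as follows.

- **A scheme for any fixed $b<1$, and for $b\to1$.** Under the convexity, smoothness and variance assumptions of [1], with known bounds on the optimum and the heterogeneity, a margin of order $(n/h)\log(1/\delta)/\epsilon^2$ above $n/(\ell+1)$ suffices once $h\ge\tilde\Omega(\sqrt n/\epsilon+(nd/\epsilon^2)^{1/3})$. Privacy covers the whole transcript, and the error bound does not depend on $\epsilon$ or $\delta$ (Theorems 2 and 3). For $\ell=1$, the entire training process needs the same order of margin that [1] spends on one symbol.
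- **A matching lower bound on the margin.** It holds for memoryless schemes with any number of messages and subexponentially many rounds, when $b\ge1/3$, $\ell=O(n/h)$ and $\epsilon,\delta$ are small (Theorem 4). In particular, such schemes need about $\sqrt n/\epsilon$ honest workers, even when all honest data are identical.
- **A lower bound involving the dimension.** For small $\delta$, $d\gtrsim\log(n\ell)$ and a large enough domain, every symmetric interactive scheme whose error is at most $A$ times the heterogeneity needs $h\gtrsim(nd/(A\epsilon)^2)^{1/3}$ (Theorem 5).

### 1.1 Related Work

DPBFL and DP-RSA [3] are private versions of RSA [2], with guarantees for a single step. Guarantees for the whole training process are known with local noise [4], with pairwise shared secrets [5], and with a trusted server [6]. The last work obtains the minimax error. All three require an honest majority. RAIN [7] combines shuffling with sign aggregation and withstands a malicious majority in experiments, using a trusted reference dataset.

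In the shuffle model, privacy against colluding users was formalized by Balcer *et al.* [8]. Manipulation attacks were studied in the local model in [9], and for shuffled counts, histograms and sums in [10], [11], [12], [13]. These works measure how far corrupt users can move an estimate. We study the number of honest workers below which learning is impossible.

Learning a short list from mostly corrupted data is studied in [14], [15], and for federated learning in [16]. Private list-decodable mean estimation with a trusted curator appears in [17]. Our aggregation task is a version of the private 1-cluster problem [18] in which most participants may deviate from the protocol. We know of no earlier characterization of its threshold in the shuffle model.

Several ingredients are borrowed. Theorem 1 is the blanket and clone argument of [19], [20], included for completeness. We also use prefix extension for heavy hitters [21], exponential shifts [22], signs of random projections [23], confidence boosting [24], and the decoder and list reduction of [15]. Theorem 5 uses the score form of the fingerprinting method [25].

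### 1.2 Organization

Section 2 gives the background, and Section 3 defines the system and security models. Section 4 presents the scheme and its guarantees. Section 5 treats efficiency and the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

Norms are Euclidean, logarithms are natural, and $\epsilon,\delta,\beta\in(0,1)$. The letter $C$ denotes sufficiently large absolute constants, and $C_\alpha$ denotes constants depending only on $\alpha$.

### 2.1 Federated Learning

Let $\mathcal H$ be the set of honest workers, with $|\mathcal H|=h$. With the loss $L$ and regularizer $f_0$ of [1], put

$$F_i(\omega)=\mathbb E[L(\omega,\xi_i)]+\frac{f_0(\omega)}h,\qquad \omega^*=\arg\min_{\omega\in\mathbb R^d}\sum_{i\in\mathcal H}F_i(\omega).$$

The participants know $h$ and numbers $R,G$ such that

$$\|\omega^*\|\le R,\qquad \max_{i\in\mathcal H}\|\nabla F_i(\omega^*)\|\le G. \tag{2}$$

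The heterogeneity bound $G$ plays the role of the RSA penalty parameter, which must dominate the local gradients at the optimum [2].

### 2.2 Byzantine-Robust Learning With Lists

Byzantine workers can imitate $\lfloor n/h\rfloor-1$ other honest populations. A reliable list of $\ell$ models therefore requires $h>n/(\ell+1)$, even without privacy. We use the following decoder.

**Fact 1** ([15, Theorem 3.3], rescaled). *Let $0<a<1/2$. Suppose that some subfamily containing at least an $a$ fraction of a finite family of points has mean within $s$ of $u$ and covariance at most $s^2I$. Given the family, $a$ and $s$, a polynomial-time algorithm returns $O(a^{-2})$ points, one of them within $O(s\log(1/a)/\sqrt a)$ of $u$.*

### 2.3 Shuffle Model

In each round the server makes one broadcast, identical for all workers. Every worker, honest or not, then submits the same prescribed number of messages from a finite alphabet. The shuffler gives the server the multiset of all messages. Workers have independent private coins and no other channel. In our scheme each worker sends one message per round. The lower bounds allow any number.

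## 3 System Model and Security Model

### 3.1 System Model

The set $\mathcal H$ is fixed and unknown to the server. Byzantine workers collude and may see all data, the past execution, and the honest messages of the current round. They do not see future coins.

A scheme is *symmetric* if all workers run the same program. It is *memoryless* if each worker's messages depend only on its input, the broadcasts so far, and fresh coins. With exact local gradients and a common initial model, both DPBFL and our scheme have these two properties.

### 3.2 Security Model

**Definition 1 (Differential Privacy).** *A scheme is $(\epsilon,\delta)$-differentially private if, for every server strategy, the sequence $V$ of multisets of honest messages satisfies $\mathbb P[V\in E]\le e^\epsilon\,\mathbb P'[V\in E]+\delta$ for all events $E$. Here $\mathbb P$ and $\mathbb P'$ correspond to any two inputs that differ in the dataset of one honest worker.*

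This protects a worker's whole dataset against a server that knows all Byzantine messages. It must hold whether or not the data satisfy (2).

**Definition 2 (Robustness).** *A scheme is $(\ell,r,\beta)$-robust on a class of instances if it outputs at most $\ell$ models and, for every instance in the class satisfying (2) and every Byzantine strategy, one of them is within $r$ of $\omega^*$ with probability at least $1-\beta$.*

## 4 Our Construction

The scheme, DPLFL, first finds $O(n/h)$ candidate models through many noisy votes. These votes make no use of the margin $h-n/(\ell+1)$. One final vote with very little noise then reduces the candidates to $\ell$. Put $\ell_0=\lfloor4n/h\rfloor$. Throughout, an empty list is replaced by an arbitrary singleton.

### 4.1 Shuffle Protocol for Voting

**Vote.** The server announces a distribution $\mathcal Q$ on finitely many questions, each with $K$ possible answers. Worker $i$ privately draws $q\sim\mathcal Q$ and computes an answer, possibly at random, from its local model $\omega_i$. With probability $\gamma$ it replaces the answer by a uniform one. It sends the question and the answer. An honest message whose answer was not replaced is called *truthful*.

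Two routines are built from votes.

**Prune$(\mathcal C,r,\ell',\gamma)$.** Hold one vote on which point of the finite set $\mathcal C$ is nearest to $\omega_i$. Call $c\in\mathcal C$ *heavy* if the points within $4r$ of $c$ together receive more than $n/(\ell'+1)$ messages. Return a maximal set of heavy points with pairwise distances greater than $8r$.

**Poll.** The input is $Q$ questions with $m$-bit answers and a sample size $s$. For each question, keep at most $\ell_0$ prefixes, starting with the empty one. Extend the prefixes by one bit $m$ times, as follows.

1. Declare all questions open. The answers to a question are the one-bit extensions of its prefixes, padded to $K=2ℓ_0$ answers. A worker whose prefix is missing answers arbitrarily.
2. If $Q'$ questions are open, hold $\tau=\lceil Q's/h\rceil$ votes with $\gamma=1/4$ and $\mathcal Q$ uniform on them.
3. Close each question that received at most $2\tau n/Q'$ messages in these votes. Its new prefixes are the answers that received at least $\tau h/(2Q')$ messages.
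4. Return to step 2 if any question is open.

Byzantine workers can flood some questions, but flooding is visible, and those questions are asked again.

### 4.2 The DPLFL Scheme

**Init.** Fix a number $k$ of local steps and the radius $\rho$ in (5) below. We assume $\rho\le R$, since otherwise the output $0$ is accurate enough. Put

$$\Lambda_0=\log\frac{64nd}\beta,\qquad \Lambda=\Lambda_0+\log\frac R{\rho\delta}.$$

**LocUpdate.** Worker $i$ makes $\lceil8\log(4n/\beta)\rceil$ independent runs of $k$ stochastic gradient steps on $F_i$, starting from $0$. Step $j\ge0$ has size $2/(\mu j+2\bar L)$, where $\mu,\bar L$ are as in Assumption 1. The local model $\omega_i$ is the result around which the smallest ball contains more than half of the results.

**Locate.** Use one of two variants. All votes here have $\gamma=1/4$.

*Variant A, for $h\ge\alpha n$ with $\alpha>0$ fixed.* Let $\eta=\eta(\alpha)\le1/18$ be a small constant and $m=\lceil\eta^{-4}\rceil$. Start with $\mathcal C=\{0\}$ and $r=R$. While $r\ge\rho/\eta$, do the following.

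1. For each $c\in\mathcal C$, hold $\tau=\lceil C(d+\Lambda)/h\rceil$ votes. A question is a uniform tuple $g_1,\dots,g_m\in\{\pm1\}^d$. The answer consists of independent signs $y_j$, where $\mathbb Ey_j$ is $\langle g_j,\eta(\omega_i-c)/r\rangle$ clipped to $[-1,1]$.
2. For each $c$, map its messages to the points $z=\frac1m\sum_jy_jg_j$ and apply Fact 1 with $a=\alpha/3$ and $s=C\eta^2$. Each output $\hat u$ gives a candidate $c+(r/\eta)\hat u$. Let $\mathcal C'$ collect all candidates.
3. Set $\mathcal C\leftarrow\mathsf{Prune}(\mathcal C',r/18,\ell_0,1/4)$ and $r\leftarrow r/2$.

Return $\mathcal C$ and the radius $r_*=\rho/\eta$.

*Variant B, for any $h$.* Pad $d$ to a power of two and apply a public uniformly random rotation. Arrange the coordinates as the leaves of a complete binary tree, so that each node is a block of coordinates. Put $J=\lceil2\Lambda_0\rceil$ and $\rho_m=\rho\sqrt{(2m+4\Lambda_0)/d}$. Working upward, run one Poll per level, with $s=C\Lambda$, on these questions.

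1. At a leaf, take two grids with half-open cells of length $4\rho_1$, offset by $2\rho_1$. For each grid, ask for the midpoint of the cell containing the worker's coordinate, clipped to $[-2R,2R]$.
2. At a node $v$ with $m\ge2$ coordinates, let $\mathcal C_v$ be the product of its children's lists. Ask $J$ questions. For each, the server draws fresh independent exponential variables $(s_c)_{c\in\mathcal C_v}$ with mean $8\rho_m$, and asks for the minimizer of $\|\omega_i|_v-c\|-s_c$.

A node's list is the union of the valid answers returned for its questions. With $r_1=C\rho\Lambda_0^2$, return $\mathcal C=\mathsf{Prune}(\text{root list},r_1,\ell_0,1/4)$ in the original coordinates, and $r_*=9r_1$.

**Agg.** Output $\mathsf{Prune}(\mathcal C,r_*,\ell,\gamma_*)$, where $\gamma_*=768\,\ell_0\log(4/\delta)/(\epsilon^2h)$.

Workers enforce the noise levels and the bounds on $K$ and on the number of votes given in Section 5.1.

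### 4.3 Security Analysis

The guarantees need the margin condition

$$h-\frac n{\ell+1}\ \ge\ C\,\frac nh\cdot\frac{\log(4/\delta)}{\epsilon^2}+\log\frac4\beta, \tag{3}$$

and a population condition that depends on the variant:

$$\text{A: }\ h\ge\alpha n\ \text{ and }\ \epsilon^2h^2\ge C_\alpha\Lambda^3(h+d);\qquad\quad \text{B: }\ \epsilon^2h^3\ge C\Lambda^7n(h+d). \tag{4}$$

*Privacy Analysis.* The privacy of a vote depends on the number of answers, and not on the number of questions.

**Theorem 1.** *A vote is $(\epsilon,\delta)$-differentially private if $\gamma h\ge192K\log(2/\delta)/\epsilon^2$.*

**Theorem 2.** *Under (3) and (4), the whole execution of DPLFL is $(\epsilon,\delta)$-differentially private.*

*Convergence Analysis.* The following assumptions are implied by Assumptions 1 and 2 of [1].

**Assumption 1.** *Each $F_i$, $i\in\mathcal H$, is $\mu$-strongly convex and has an $\bar L$-Lipschitz gradient.*

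**Assumption 2.** *Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.*

**Theorem 3 (Main Theorem).** *Suppose that Assumptions 1 and 2 and conditions (3) and (4) hold, with*

$$\rho=\frac G\mu+\frac{12\sigma}{\mu\sqrt k}+\frac{12\bar L(R+G/\mu)}{\mu k}. \tag{5}$$

*Then DPLFL is $(\ell,C_\alpha\rho,\beta)$-robust with Variant A, and $(\ell,C\Lambda_0^2\rho,\beta)$-robust with Variant B.*

For $\ell=1$, Variant A applies with $\alpha=1/2$. Given (4), the server obtains a single model with error $O(\rho)$ as soon as $2h-n\ge C(\log(4/\delta)/\epsilon^2+\log(4/\beta))$. This margin is independent of the dimension and of the number of rounds.

For fixed $b\in(0,1)$ and $\ell$, the limiting error $O(G/\mu)$ is optimal even without privacy, by the standard argument (see [4], [6]). Let $j=\min(h,n-h)$. Give $j$ workers the loss $\frac\mu2(\omega-G/\mu)^2$ and the others the loss $\frac\mu2\omega^2$, and let everyone follow the protocol. The same execution is consistent with $\omega^*=iG/(\mu h)$ for every $0\le i\le j$. Among these values, $2\ell$ are spaced $\lfloor j/(2\ell)\rfloor G/(\mu h)$ apart, and one of them is missed by half that spacing with probability at least $1/2$.

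## 5 Efficiency Analysis and Lower Bounds

### 5.1 Efficiency Analysis and Comparison

Let $T$ bound the number of votes in Locate, and let $K$ bound the number of answers per question. Appendix B shows that, whatever the Byzantine workers do,

$$\text{A: }\ K=O_\alpha(1),\ \ T=O_\alpha\big(\Lambda(1+d/h)\big);\qquad \text{B: }\ K=O(\Lambda n/h),\ \ T=O\big(\Lambda^4(1+d/h)\big). \tag{6}$$

A message has $O_\alpha(d)$ bits in Variant A and $O(\Lambda)$ bits in Variant B. Both variants use polynomially many arithmetic operations, with $\alpha$ fixed in Variant A.

TABLE 1. Comparison of guarantees

| Scheme | Trust | Privacy theorem covers | Byzantine fraction |
|---|---|---|---|
| DPBFL [1] | shuffler | one symbol | $b<1-\frac1{2-\gamma}$ |
| CafCor [5] | pairwise secrets | all rounds | $b<1/2$ |
| ByzULDP [6] | server | all rounds | $b<1/2$ |
| DPLFL, $\ell$ outputs, under (4) | shuffler | all rounds | $b\le\frac\ell{\ell+1}-O\big(\frac{\log(4/\delta)}{\epsilon^2h}+\frac{\log(4/\beta)}n\big)$ |

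Our error bound does not decrease as $b\to0$, and in that regime the bounds of [5], [6] can be smaller.

### 5.2 Lower Bounds

Both lower bounds use *quadratic instances*: $F_i(\omega)=\frac12\|\omega-x_i\|^2$, with exact gradients.

**Theorem 4.** *For every $\kappa\ge1$ there is $c>0$ with the following property. Let $b\ge1/3$, $\epsilon\le c$ and $\delta\le\epsilon^2$. Let $N$ be an integer with $\ell<N\le\kappa n/h$, and suppose that the ball of radius $R$ contains $N$ points with pairwise distances greater than $2r$. If*

$$h-\frac nN\le c\,\frac nh\cdot\frac{\log(1/\delta)}{\epsilon^2}, \tag{7}$$

*then every memoryless $(\epsilon,\delta)$-differentially private $T$-round scheme that is $(\ell,r,\beta)$-robust on quadratic instances with $G=0$ satisfies*

$$1-\beta\le\frac\ell N+2Te^{-ch}.$$

Take $N=\ell+1$. The first term on the right of (3) is then necessary, up to a constant factor, for any failure probability below $\frac1{\ell+1}-2Te^{-ch}$. Dropping one of $\ell+1$ possible answers at random already has failure probability $\frac1{\ell+1}$.

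The next bound allows workers to keep private memory and allows any number of rounds.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $A\ge1$, $G>0$, $R\ge AG/c$, $d\ge\log(2n\ell)/c$ and $\delta\le c\epsilon^2/(An)$. If a symmetric $(\epsilon,\delta)$-differentially private scheme is $(\ell,AG,1/4)$-robust on quadratic instances, then*

$$\epsilon^2h^3\ge c\,nd/A^2.$$

**Corollary 1.** *Let $\ell=\lfloor2n/h\rfloor$ and $\beta=1/4$. Under Assumptions 1 and 2, privacy and error $O(\Lambda_0^2\rho)$ are achievable whenever*

$$h\ge C\Lambda^{7/2}\Big(\frac{\sqrt n}\epsilon+\Big(\frac{nd}{\epsilon^2}\Big)^{1/3}\Big).$$

*Conversely, there is an absolute constant $c'>0$ such that the following holds. If the hypotheses of Theorem 5 hold, $b\ge1/3$, $\epsilon\le c'$, and the scheme is memoryless with at most $e^{c'h}/10$ rounds, then*

$$h\ge c'\Big(\frac{\sqrt{n\log(1/\delta)}}\epsilon+\Big(\frac{nd}{A^2\epsilon^2}\Big)^{1/3}\Big).$$

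## 6 Conclusion

For strongly convex federated learning with a shuffler, the honest-majority condition of [1] can be replaced by (3) and (4), with privacy for the whole execution. Within the classes of schemes and parameter ranges of Section 5.2, the margin is tight up to constants and the required number of honest workers is tight up to logarithms. It remains open whether private memory can circumvent Theorem 4, and whether the factor $\Lambda_0^2$ in the error of Variant B can be removed.

## Appendix A: Proof of Theorem 1

Let $P$ and $P'$ be the laws of the changed worker's message under the two inputs. Both satisfy $P(q,y),P'(q,y)\le\mathcal Q(q)$. Every other honest worker sends $(q,y)$ with probability at least

$$\gamma\mathcal Q(q)/K\ge p\,(P+P')(q,y),\qquad p=\gamma/(2K).$$

It can therefore be viewed as sampling from $P$ with probability $p$, from $P'$ with probability $p$, and from a residual law otherwise.

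Let $X$ and $Y$ count the first two choices among these $h-1$ workers. Given $(X,Y)$, the set of residual workers is uniform among sets of its size. Hence the honest multiset is one fixed randomized function of $(X+1,Y)$ under the first input and of $(X,Y+1)$ under the second. The ratio of the probabilities of these pairs at $(u,v)$ is $u/v$.

Both counts have mean $\nu=(h-1)p\ge48\log(2/\delta)/\epsilon^2$. By Chernoff bounds, $X\le(1+\epsilon/4)\nu$ and $Y\ge(1-\epsilon/3)\nu$ except with probability $\delta$. Since $\epsilon\nu\ge12$, in that case

$$\frac{X+1}Y\le\frac{1+\epsilon/3}{1-\epsilon/3}\le e^\epsilon.$$

The other direction is symmetric. ∎

## Appendix B: Proofs of Theorems 2 and 3

**Lemma 1.** *With probability at least $1-\beta/4$, every honest worker has $\|\omega_i-\omega^*\|\le\rho$.*

*Proof.* The minimizer $\omega_i^*$ of $F_i$ is within $G/\mu$ of $\omega^*$. Let $a_j$ be the mean squared distance of the $j$th iterate from $\omega_i^*$, and let $t=j+2\bar L/\mu\ge2$. The step size $2/(\mu t)$ is at most $1/\bar L$, so

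$$a_{j+1}\le(1-2/t)a_j+4\sigma^2/(\mu t)^2.$$

Multiplying by $t(t-1)$ and summing gives

$$\sqrt{a_k}\le e_k:=\frac{2\sigma}{\mu\sqrt k}+\frac{2\bar L(R+G/\mu)}{\mu k}.$$

A run thus ends within $2e_k$ of $\omega_i^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs do so, except with probability $\beta/(4n)$. The selected ball then has radius at most $4e_k$ and contains such a run, so $\|\omega_i-\omega_i^*\|\le6e_k$. A union bound finishes the proof. ∎

In the accuracy statements below we condition on local models satisfying Lemma 1. The bounds on list sizes and numbers of votes hold unconditionally. Note that (4) implies $h\ge C\Lambda$.

**Lemma 2.** *Prune returns at most $\ell'$ points. If $r\ge\rho$, $\operatorname{dist}(\omega^*,\mathcal C)\le r$, and more than $n/(\ell'+1)$ messages are truthful, then some returned point is within $9r$ of $\omega^*$.*

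*Proof.* The balls of radius $4r$ around the returned points are disjoint, and each receives more than $n/(\ell'+1)$ of the $n$ messages. This gives the size bound.

Let $c\in\mathcal C$ be within $r$ of $\omega^*$. Each honest model is within $2r$ of $c$, so its nearest candidate is within $4r$ of $c$. Thus $c$ is heavy, and by maximality it is within $8r$ of a returned point. ∎

For $\ell'=\ell_0$ and $\gamma=1/4$ we have $n/(\ell_0+1)<h/4$. The condition on truthful messages then fails with probability at most $e^{-h/2}$.

**Lemma 3.** *Poll uses at most $m(2Qs/h+\log_2Q+1)$ votes and returns at most $\ell_0$ answers per question. Except with probability $2Qm\,e^{-s/24}$, every answer shared by all honest workers is returned.*

*Proof.* A pass through steps 2 and 3 produces $\tau n$ messages, so fewer than half of the open questions stay open. This bounds the number of votes. A closed question keeps at most $(2\tau n/Q')/(\tau h/(2Q'))=4n/h$ answers.

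Given the past, the number of truthful messages for an open question in one pass is binomial with mean $3\tau h/(4Q')\ge3s/4$. It falls below two thirds of its mean with probability at most $e^{-s/24}$. There are at most $2Qm$ pairs of a pass and an open question. If none of them fails, each prefix of a shared answer is kept, by induction on its length. ∎

**Lemma 4.** *Locate satisfies (6) and returns at most $\ell_0$ points. Except with probability $\beta/2$, one of them is within $r_*$ of $\omega^*$.*

*Proof for Variant A.* There are at most $\log_2(R/\rho)$ iterations, each with at most $\ell_0\tau+1$ votes. The number of answers is $2^m$ in step 1 and $O(\alpha^{-3})$ in step 3. This gives (6).

We show that each iteration preserves $\operatorname{dist}(\omega^*,\mathcal C)\le r$. Take $c\in\mathcal C$ within $r$ of $\omega^*$, and put $u=\eta(\omega^*-c)/r$ and $u_i=\eta(\omega_i-c)/r$. Then $\|u_i-u\|\le\eta^2$ and $\|u_i\|\le2\eta$.

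Clipping changes a real number $x$ by at most $x^2/4$. Also $\mathbb E[g\langle g,u_i\rangle]=u_i$ and $\mathbb E\langle g,u_i\rangle^4\le3\|u_i\|^4$. By Cauchy–Schwarz in each direction, a truthful point $z$ from worker $i$ satisfies $\|\mathbb Ez-u_i\|\le\sqrt3\|u_i\|^2/4$. Hence $\|\mathbb Ez-u\|\le3\eta^2$.

Except with probability $e^{-\tau h/8}$, the number $N$ of truthful messages for $c$ is at least $\tau h/2\ge\alpha\tau n/2$. Condition on which messages are truthful. Their points are independent. For a unit vector $v$ we have $|y_j\langle v,g_j\rangle|=|\langle v,g_j\rangle|$, so $\langle v,z-\mathbb Ez\rangle$ has sub-Gaussian norm $O(m^{-1/2})=O(\eta^2)$. Apply Bernstein's inequality to the squares on a $1/4$-net of the sphere of size at most $9^d$, and add the bias. This gives

$$\frac1N\sum_{z\text{ truthful}}(z-u)(z-u)^\top\preceq C\eta^4I$$

except with probability $9^de^{-N}$.

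Fact 1 now yields $\hat u$ with $\|\hat u-u\|\le C'_\alpha\eta^2$, where $C'_\alpha$ does not depend on $\eta$. Choose $\eta\le1/(18C'_\alpha)$. Then $\operatorname{dist}(\omega^*,\mathcal C')\le r/18$. Since $r/18\ge\rho$, Lemma 2 gives distance at most $r/2$ after pruning. The failure probabilities of the $O(\Lambda)$ iterations sum to at most $\beta/2$.

*Proof for Variant B.* Every node's list has at most $J\ell_0$ points, and all answers have $O(\Lambda)$ bits. There are $O(\Lambda)$ levels, each with at most $Jd$ questions. Lemma 3 gives (6), and shows that all Polls succeed except with probability $\beta/8$.

For a uniformly random unit vector and $\lambda>1$, the squared norm of $m$ fixed coordinates exceeds $\lambda m/d$ with probability at most $\exp(\frac m2(1-\lambda+\log\lambda))$ [26, Lemma 2.2]. For $\lambda m=2m+4\Lambda_0$ this is at most $e^{-\Lambda_0}$. So, except with probability $\beta/16$,

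$$\|(\omega_i-\omega^*)|_v\|\le\rho_m$$

for all honest $i$ and all nodes $v$, where $m$ is the size of $v$.

At a leaf, one of the two grids does not cut the interval of radius $\rho_1$ around $\omega^*|_v$. The honest answers for that grid agree, so the leaf's list has a point within $2\rho_1$ of $\omega^*|_v$.

At an internal node, condition on $\mathcal C_v$ and consider one question. Say that $c$ *wins* if it minimizes $\|\omega^*|_v-c\|-s_c$. For every real $x$,

$$\mathbb P[s_c>x+2\rho_m]\ge e^{-1/4}\,\mathbb P[s_c>x].$$

Conditioning on the other shifts and summing over $c$, the winner leads by more than $2\rho_m$ with probability at least $e^{-1/4}>3/4$. In that case all honest workers give the winner as their answer.

Put $B=8\log(4(J\ell_0)^2)=O(\Lambda_0)$. With probability at least $3/4$, all shifts are at most $B\rho_m$. The winner is then within $\operatorname{dist}(\omega^*|_v,\mathcal C_v)+B\rho_m$ of $\omega^*|_v$. Both events hold for at least one of the $J$ questions, except with probability $2^{-J}$. Summed over the nodes, this is at most $\beta/16$.

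Let $D_m$ be the largest distance from $\omega^*|_v$ to the list of $v$, over nodes of size $m$. We have shown that $D_1\le2\rho_1$ and $D_m\le\sqrt2D_{m/2}+B\rho_m$. Therefore

$$D_d\le B\rho\sum_{m=1,2,4,\dots,d}\sqrt{2+4\Lambda_0/m}\le C\rho\Lambda_0^2=r_1.$$

Lemma 2 completes the proof, with a further failure probability $e^{-h/2}\le\beta/4$. ∎

**Proof of Theorem 2.** Condition on the coins used in local training. Put

$$\epsilon_1=\frac{\epsilon}{8\sqrt{T\log(4/\delta)}},\qquad \delta_1=\frac\delta{4T}.$$

By (4) and (6), $\epsilon^2h\ge CKT\Lambda^2$. Theorem 1 therefore makes every vote in Locate $(\epsilon_1,\delta_1)$-private, whatever questions are announced. Advanced composition [27, Theorem 3.20] gives Locate the privacy parameters

$$\epsilon_1\sqrt{2T\log(4/\delta)}+T\epsilon_1(e^{\epsilon_1}-1)\le\epsilon/2,\qquad T\delta_1+\delta/4=\delta/2.$$

By (3), $\gamma_*\le1$. The final vote has at most $\ell_0$ answers, so it is $(\epsilon/2,\delta/2)$-private by Theorem 1. Basic composition finishes the proof. ∎

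**Proof of Theorem 3.** Let $X$ be the number of honest answers replaced in the final vote. Since $\mathbb Ee^X\le e^{2\gamma_*h}$, we have $X<2\gamma_*h+\log(4/\beta)$ except with probability $\beta/4$. By (3), it follows that $h-X>n/(\ell+1)$. Lemmas 1, 4 and 2 now give at most $\ell$ models, one of them within $9r_*$ of $\omega^*$, with probability at least $1-\beta$. ∎

## Appendix C: Proof of Theorem 4

Let $x^1,\dots,x^N$ be the separated points. In *world $j$*, every honest input is $x^j$. We show that privacy forces the honest messages of different worlds to overlap, so that one multiset of the permitted size can contain them all.

Put

$$\theta=1/\lceil100\kappa\rceil,\qquad c=\theta^2/128,\qquad \Gamma=\tfrac14\log(1/\delta),\qquad \zeta=e^{-2\theta^2h}.$$

The hypotheses give $\Gamma\ge1$ and $e^\Gamma\delta/\epsilon\le1/4$. We may assume $h\ge\theta^{-2}$, since otherwise $2e^{-ch}\ge1$.

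Fix a round and a history of broadcasts, and let $m$ be the number of messages per worker. Because the scheme is memoryless, the workers' bundles of $m$ messages are independent. Their multiset sum $M$ is $(\epsilon,\delta)$-private, because a server can replay this history. Intersections and differences below respect multiplicities. In Lemmas 5 and 6, $t$ is an integer with

$$\theta^{-2}\le t\le\theta^2\Gamma/\epsilon^2. \tag{8}$$

**Lemma 5.** *Let $\Phi(M)=\max_{(a,W)}(a+|W\cap M|/m)$, where the maximum is over a finite family of pairs of a real number $a$ and a multiset $W$ with $|W|\le mt$. Then $\operatorname{Var}\Phi(M)\le t$ for all inputs. Changing the inputs of at most $t$ workers changes $\mathbb E\Phi(M)$ by at most $17\theta t$.*

*Proof.* Take a maximizing pair $(a,W)$ and attribute each message of $W\cap M$ to a distinct sent copy. Suppose that $m_i$ of these copies come from worker $i$. Replacing that worker's bundle lowers $\Phi$ by at most $m_i/m\le1$, and $\sum_i(m_i/m)^2\le t$. For a function of independent variables whose squared one-coordinate decreases sum to at most $t$, [28, Theorems 3.1 and 6.7] give

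$$\operatorname{Var}\Phi\le t,\qquad \mathbb P[\Phi\ge\mathbb E\Phi+x]\le e^{-x^2/(2t)}\quad(x\ge0). \tag{9}$$

Change at most $s\le\Gamma/\epsilon$ inputs, and mark the new law with a prime. The event $E=\{\Phi\ge\mathbb E'\Phi-\sqrt{2t}\}$ has $\mathbb P'[E]\ge1/2$ by Chebyshev's inequality. Group privacy gives $\mathbb P'[E]\le e^{\epsilon s}(\mathbb P[E]+\delta/\epsilon)$, so $\mathbb P[E]\ge e^{-\epsilon s}/4$. By (9) and symmetry,

$$|\mathbb E'\Phi-\mathbb E\Phi|\le\sqrt{2t}+\sqrt{2t(\epsilon s+\log4)}\le\sqrt{2t\epsilon s}+3.1\sqrt t.$$

If $t\le\Gamma/\epsilon$, take $s=t$. The bound is at most $5\theta t$, since $\epsilon\le\theta^2$ and $t\ge\theta^{-2}$.

Otherwise take $s=\lfloor\Gamma/\epsilon\rfloor\ge\Gamma/(2\epsilon)$, and make the change in at most $2t/s$ steps. By (8), the total is at most

$$t\big(4\epsilon\sqrt{t/\Gamma}+12.4\,\epsilon\sqrt t/\Gamma\big)\le17\theta t.\qquad∎$$

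**Lemma 6.** *Call $p$ of the worlds hosts and the others guests, where $pt\le h$. For each world $j$, let $S_j$ be a set of multisets whose probability in that world is at least $1/2$ for a host and at least $\zeta$ for a guest. Then some multiset $U$ contains a member of every $S_j$ and satisfies*

$$|U|/m\le Nh-(1-20\theta)(N-p)pt.$$

*Proof.* Number the hosts $1,\dots,p$ and fix a guest $g$. Let $Y=(Y_i)_{i\in\mathcal H}$ be the bundles in world $g$, and let $\tilde S$ be the set of tuples of bundles whose sum lies in $S_g$. Let $Y'\in\tilde S$ be nearest to $Y$ in Hamming distance, and call that distance $D$. McDiarmid's inequality gives

$$\zeta\le\mathbb P[D=0]\le e^{-2(\mathbb ED)^2/h},$$

so $\mathbb ED\le\theta h$. Select the $pt$ workers with the smallest values of $\mathbb P[Y_i\ne Y_i']$. These values sum to at most $\theta pt$. Split the selected workers into blocks $I_1,\dots,I_p$ of size $t$. Writing $y(I)=\sum_{i\in I}y_i$, define

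$$\Phi_g(M_1,\dots,M_p)=\max_{y\in\tilde S}\ \sum_{a=1}^p|y(I_a)\cap M_a|/m.$$

In each argument separately, this function has the form in Lemma 5.

First let the $M_a$ be independent, with $M_a$ generated from input $x^g$ on $I_a$ and input $x^a$ elsewhere. The blocks are disjoint, so we may take their bundles to be the corresponding entries of $Y$. Choosing $y=Y'$ shows that $\mathbb E\Phi_g\ge(1-\theta)pt$.

Next, for one $a$ at a time, change the inputs on $I_a$ to $x^a$. By Lemma 5, each change costs at most $17\theta t$. Then condition each $M_a$ in turn on $S_a$. By the variance bound and Cauchy–Schwarz, each conditioning costs at most $\sqrt{2t}\le2\theta t$. Under the resulting law,

$$\mathbb E\Phi_g\ge(1-20\theta)pt.$$

This law does not depend on $g$. Hence there are fixed $M_a\in S_a$ with $\sum_g\Phi_g\ge(1-20\theta)(N-p)pt$. Put $M=\sum_aM_a$. For each guest, a maximizing tuple has a sum $M_g\in S_g$ with $|M_g\cap M|\ge m\Phi_g$. The multiset $U=M+\sum_g(M_g\setminus M)$ has the required properties. ∎

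**Choice of $p$ and $t$.** We claim that for some $p\le N/2$, and for any choice of $p$ hosts, we can achieve $|U|\le nm$. If $Nh\le n$, take $p=0$ and add up one member of each $S_j$. Otherwise put

$$p_0=\max\{1,\lfloor n/(2h)\rfloor\},\quad p=\min\{p_0,\lfloor\theta^2h\rfloor\},\quad t_0=\lfloor\theta^2\Gamma/\epsilon^2\rfloor,\quad t=\min\{\lfloor h/p\rfloor,t_0\}.$$

Then $p\le N/2$, $t_0\ge2\theta^{-2}$, and (8) holds. Since $b\ge1/3$, we also have $ph\le2n/3$. There are two cases.

- If $t=\lfloor h/p\rfloor$, then $pt\ge(1-\theta^2)h$. So $|U|/m\le ph+21\theta Nh\le2n/3+21\theta\kappa n\le n$.
- Otherwise $t=t_0$ and $h/p>2\theta^{-2}$, which forces $p=p_0\ge n/(4h)$. The term subtracted in Lemma 6 is at least
$$\frac12\cdot\frac N2\cdot\frac n{4h}\cdot\frac{\theta^2\Gamma}{2\epsilon^2}=cN\,\frac nh\cdot\frac{\log(1/\delta)}{\epsilon^2}.$$
By (7), this is at least $Nh-n$.

This proves the claim. We pad $U$ to exactly $nm$ messages.

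**The attack.** A *state* consists of the server's coins and received multisets so far. We define Byzantine strategies backward in time. Let $u_j$ be the probability, starting from a given state in world $j$, that the output has a point within $r$ of $x^j$. Memorylessness ensures that this depends only on the state. We prove that with $T'$ rounds left,

$$\sum_{j=1}^Nu_j\le\ell+NT'\zeta. \tag{10}$$

For $T'=0$, this holds because each output point is within $r$ of at most one $x^j$.

For the induction step, condition on the server's next coins and broadcast. Let $u_j(U)$ be the value after the server receives $U$. In world $j$, the Byzantine workers see the honest multiset $M$ and complete it to a multiset attaining

$$\phi_j(M)=\min\{u_j(U):U\supseteq M,\ |U|=nm\}.$$

Let $a_j$ and $a_j'$ be the largest numbers such that $\mathbb P[\phi_j\ge a_j]\ge1/2$ and $\mathbb P[\phi_j\ge a'_j]\ge\zeta$ in world $j$. Then $a_j\le a_j'$, and since $0\le\phi_j\le1$,

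$$\mathbb E\phi_j\le(a_j+a_j')/2+\zeta.$$

Choose as hosts the $p$ worlds with the smallest values of $a_j'-a_j$. Let $S_j=\{\phi_j\ge a_j\}$ for hosts and $S_j=\{\phi_j\ge a_j'\}$ for guests. The claim supplies one multiset $U$ of size $nm$ containing a member of every $S_j$. As $p\le N/2$,

$$\sum_ju_j(U)\ge\sum_{\text{hosts}}a_j+\sum_{\text{guests}}a_j'\ge\sum_j\frac{a_j+a_j'}2\ge\sum_j\mathbb E\phi_j-N\zeta.$$

Applying the induction hypothesis to $U$ and averaging over the server's coins proves (10). At the initial state, some world therefore has success probability at most $\ell/N+T\zeta\le\ell/N+Te^{-ch}$. ∎

## Appendix D: Proofs of Theorem 5 and Corollary 1

Let the Byzantine workers follow the protocol with input $0$, and put $p=\lfloor n/h\rfloor\ge n/(2h)$. Fix the server's coins. Let $P(v\mid x)$ be the probability that the server receives the sequence of multisets $v$ when the honest inputs are $x$. The next lemma shows that the extra workers weaken the influence of each honest input by a factor $\sqrt p$.

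**Lemma 7.** *Fix all honest inputs except $x_i$. Let $x_i=\vartheta+s_1z$, where $\vartheta$ and $s_1$ are fixed and $z\sim\mathcal N(0,I_d)$. If $\delta\le\epsilon^2/p$, then*

$$\sum_v\big\|\mathbb E_z[z\,P(v\mid x)]\big\|\le4\epsilon/\sqrt p+2\delta\sqrt d.$$

*Proof.* First fix $z$. Form $p$ disjoint groups of $h$ workers, the first being $\mathcal H$. Mark one worker in each group, choosing $i$ in the first. For $e\in\{0,1\}^p$, give the marked worker of group $j$ the input $x_i$ if $e_j=1$, and $0$ otherwise.

Let $P_e$ be the law of the refined transcript $w$, which records in every round the multiset of each group and that of the leftover workers. Groups interact only through broadcasts, so

$$P_e(w)=W(w)\prod_{j=1}^pP_{j,e_j}(w).$$

Here $P_{j,e_j}(w)$ is the probability that group $j$ produces its recorded multisets when given the broadcasts determined by $w$, and $W$ is the corresponding factor for the leftover workers.

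Write $\mathbf 1_j$ for the $j$th unit vector. If $e_j=0$, then $P_e$ and $P_{e+\mathbf 1_j}$ are $(\epsilon,\delta)$-indistinguishable. Indeed, by symmetry group $j$ behaves as an honest set, and a server can simulate all other workers.

Let $1+\psi_j$ be the ratio $P_{j,1}/P_{j,0}$ clipped to $[e^{-\epsilon},e^\epsilon]$, with $\psi_j=0$ where $P_{j,0}=0$. Then $|\psi_j|\le2\epsilon$. Whenever $e_j=0$, indistinguishability gives

$$\|P_{e+\mathbf 1_j}-(1+\psi_j)P_e\|_1\le2\delta,\qquad\text{and hence}\qquad|\mathbb E_e\psi_j|\le2\delta. \tag{11}$$

For $j\ne j'$, (11) shows that $\mathbb E_0[(1+\psi_j)\psi_{j'}]$ is within $4\delta$ of $\mathbb E_{\mathbf 1_j}\psi_{j'}$. Thus $|\mathbb E_0\psi_j\psi_{j'}|\le8\delta$. The averages $\bar\psi=\frac1p\sum_j\psi_j$ and $\bar P=\frac1p\sum_jP_{\mathbf 1_j}$ therefore satisfy

$$\mathbb E_0\bar\psi^2\le4\epsilon^2/p+8\delta\le12\epsilon^2/p,\qquad\|\bar P-(1+\bar\psi)P_0\|_1\le2\delta.$$

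By symmetry, every $P_{\mathbf 1_j}$ induces the law $P(\cdot\mid x)$ on the server's view, and so does $\bar P$. The law $P_0$ does not depend on $z$, and $\mathbb Ez=0$. The sum in the lemma is thus at most

$$\sum_wP_0(w)\,\|\mathbb E_z[z\bar\psi(w)]\|+2\delta\,\mathbb E\|z\|.$$

Cauchy–Schwarz in each direction gives $\|\mathbb E_z[z\bar\psi]\|\le(\mathbb E_z\bar\psi^2)^{1/2}$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 5.** Put $s_0=R/(4\sqrt d)$ and $s_1=G/(4\sqrt d)$. Draw $\vartheta\sim\mathcal N(0,s_0^2I)$, with density $\pi$. Give the honest workers the inputs $x_i=\vartheta+s_1z_i$, where the $z_i$ are independent standard Gaussian vectors.

Except with probability $(h+1)e^{-d/2}\le1/4$, we have $\|\vartheta\|\le R/2$ and $\|x_i-\vartheta\|\le G/2$ for all $i$. In that case (2) holds and $\|\omega^*-\vartheta\|\le G/2$. By robustness, an output lies within $r=2AG$ of $\vartheta$ with probability at least $1/2$. Fix server coins for which this remains true.

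Let $q_\vartheta(v)=\mathbb E_zP(v\mid x)$. Differentiating the Gaussian density gives

$$\nabla_\vartheta q_\vartheta(v)=s_1^{-1}\sum_{i\in\mathcal H}\mathbb E_z[z_iP(v\mid x)].$$

Put $f_v(\vartheta)=\pi(\vartheta)q_\vartheta(v)$. Since $\int\|\nabla\pi\|\le\sqrt d/s_0$, Lemma 7 yields

$$\sum_v\int\|\nabla f_v\|\le\frac{\sqrt d}{s_0}+\frac h{s_1}\Big(\frac{4\epsilon}{\sqrt p}+2\delta\sqrt d\Big). \tag{12}$$

Let $B_v$ be the union of the balls of radius $r$ around the models output on view $v$. Let $V_d$ be the volume of the unit ball. The sharp Sobolev inequality [29] states that $dV_d^{1/d}\|f\|_{d/(d-1)}\le\int\|\nabla f\|$. By Hölder's inequality and $\ell\le2^d$,

$$\int_{B_v}f_v\le(\ell V_dr^d)^{1/d}\|f_v\|_{d/(d-1)}\le\frac{2r}d\int\|\nabla f_v\|.$$

Summing over $v$ and using (12),

$$\frac12\le\frac{16AG}R+32Ah\delta+\frac{64Ah\epsilon}{\sqrt{pd}}.$$

For small $c$, the first two terms sum to at most $1/4$. Hence $\epsilon^2h^2\ge pd/(256A)^2$, and $p\ge n/(2h)$ gives the theorem. ∎

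**Proof of Corollary 1.** For $\ell=\lfloor2n/h\rfloor$, the left side of (3) exceeds $h/2$. The assumed lower bound on $h$ therefore implies both (3) and condition B of (4). Theorems 2 and 3 give the first assertion.

For the converse, apply Theorem 4 with $N=2\ell$, $\kappa=4$ and $r=AG$. The separated points exist by a volume bound, since $(R/(2r))^d\ge2\ell$. If (7) held, we would have $3/4\le1/2+1/5$, which is false. Hence $h^2>cn\log(1/\delta)/\epsilon^2$. Theorem 5 supplies the other term. ∎
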